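\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\pimin}{\pi_{\min}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\avg}{\frac1n\sum_{j=1}^n}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title{Equivariance meets EM: A Short Proof of Optimality\\ for Spectral Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dawid-Skene model describes the noisy labels that a crowd of workers gives to a set of items. Zhang, Chen, Zhou and Jordan proved that a spectral initialization followed by one or more rounds of EM recovers all true labels and estimates every confusion matrix at the minimax rate, up to logarithmic factors. We give a short proof of their theorem, for the same algorithm and under the same assumptions. The spectral stage commutes with linear changes of coordinates, so it can be analyzed where the population moments are identity matrices and a diagonal tensor. This leaves enough slack to treat the tensor power method directly, in about a page. The EM update is nearly constant on a neighborhood of the truth, so all rounds are handled at once. Beyond elementary linear algebra and probability, the upper bounds use only the bounded differences inequality. The argument also weakens the required sample size.
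\end{abstract}

\section{Introduction}

Labels bought from a crowd are unreliable, so each item is usually shown to several workers. Dawid and Skene~\cite{DS79} model each worker by a confusion matrix and fit these matrices with the EM algorithm. Their likelihood is not concave, and the result of EM depends on where it starts.

Zhang, Chen, Zhou and Jordan~\cite{ZCZJ} start EM from a method-of-moments estimate. Their main result has two parts. The spectral stage comes close to the true confusion matrices (their Theorem~1), and from any such point EM finds every label and estimates the matrices at the optimal rate (their Theorem~2). Their proof of the first part carries the sampling error through a sequence of ill-conditioned matrix operations. Its central step is quoted from Chaganty and Liang~\cite{CL13}, who combine perturbation bounds for whitening with the analysis of the robust tensor power method by Anandkumar et al.~\cite{AGHKT}. Their proof of the second part uses four lemmas and an induction that alternates between the E-step and the M-step, with a tolerance for each matrix entry.

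We prove both parts without using any of these results. Three observations account for the saving.
\begin{enumerate}[(i)]
\item \emph{The ill-conditioned matrices cancel.} Write the average label of each group of workers in the basis given by that group's confusion matrix. The basis then drops out of the algorithm exactly, and whitening contributes only an extra rotation. Every matrix that remains to be inverted is close to the identity. The estimated class proportions drop out as well.
\item \emph{A crude analysis of the power method is enough.} In these coordinates, the assumed sample size makes the noise smaller than a high inverse power of the number of classes. We can therefore bound all deflation errors by the triangle inequality and follow only one lucky restart in each round.
\item \emph{EM is nearly a constant map.} On a whole box around the truth, one round of EM returns almost exactly the estimate that we would compute from the true labels. That estimate is a sample mean and lies well inside the box, so no errors have to be tracked from round to round.
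\end{enumerate}

Section~\ref{sec:related} says which ideas come from earlier work. Sections~\ref{sec:setup} and~\ref{sec:algorithm} recall the model and the algorithm, Section~\ref{sec:convergence} states the theorems, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices. We include the matching lower bounds, but not the separate algorithm that~\cite{ZCZJ} gives for the one-coin model.

\section{Related Work}
\label{sec:related}

The only earlier proof of the full two-stage guarantee that we know is the one in~\cite{ZCZJ}. We keep its division into two stages, and its plan of controlling EM through a likelihood margin and the empirical label frequencies. Gao, Lu and Zhou~\cite{GLZ16} find the exact error exponent for label recovery. They bound a fractional moment of the likelihood ratio and then account for plug-in error, and our treatment of the E-step follows this pattern. Their results concern the labels only, and they quote the spectral guarantee from~\cite{ZCZJ}. Lu and Zhou~\cite{LZ16} and Ibrahim et al.~\cite{IFKH19} analyze other estimators for the same model under other assumptions.

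The moment construction and the robust tensor power method are due to Anandkumar et al.~\cite{AFHKL,AGHKT}. Two mechanisms in our Lemma~\ref{lem:power} come from~\cite{AGHKT}: a power step squares ratios of coordinates, and deflation errors are of second order near a new component. Mu, Hsu and Goldfarb~\cite{MHG15} study deflation when each rank-one approximation is computed exactly, and we use the comparison in their Lemma~2.3 to locate a near-maximizer. The theorems of~\cite{AGHKT} and of Wang and Anandkumar~\cite{WA16} tolerate much more noise than Lemma~\ref{lem:power}. We give up that tolerance in return for a short proof, at no cost to the crowdsourcing theorem.

In blind source separation it is a classical principle that an equivariant estimator can be analyzed as if the mixing matrix were the identity; see Cardoso and Laheld~\cite{CL96}. A related device, comparing the empirical whitening matrix with a suitably aligned exact one, is used by Hsu and Kakade~\cite{HK13}. We apply equivariance to the entire first stage, from the raw labels to the individual confusion matrices.

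\section{Problem Setting}
\label{sec:setup}

There are $m\ge3$ workers, $n$ items and $k\ge2$ classes. We write $[k]=\{1,\dots,k\}$, and $e_1,\dots,e_k$ is the standard basis of $\R^k$. Items are independent, and item $j$ has true label $y_j=l$ with probability $w_l$. The response of worker $i$ is $z_{ij}=e_c$ if she reports class $c$, and $z_{ij}=0$ if she skips the item. Given $y_j$, the responses are independent, with
\[
\Prob[z_{ij}=e_c\mid y_j=l]=\pi_i\mu_{ilc},\qquad \Prob[z_{ij}=0\mid y_j=l]=1-\pi_i .
\]
The probability vectors $\mu_{il}=(\mu_{ilc})_{c\in[k]}$ are the columns of the confusion matrix $C_i$. Let $W=\diag(w_1,\dots,w_k)$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\infty$ for the largest absolute entry. A third-order tensor $T$ is viewed as a trilinear form. Its norm $\|T\|$ is the maximum of $|T(x,y,z)|$ over unit vectors, and $T(I,\theta,\theta)$ is the vector with coordinates $T(e_l,\theta,\theta)$. The operator $\sym$ averages a matrix or tensor over all permutations of its indices. It does not increase the norm.

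\section{The Algorithm}
\label{sec:algorithm}

This section restates the two-stage procedure of~\cite{ZCZJ}.

\subsection{Stage 1: Spectral Initialization}

\begin{enumerate}[(1)]
\item Split the workers into non-empty groups $G_1,G_2,G_3$. Let $Z_{gj}=|G_g|^{-1}\sum_{i\in G_g}z_{ij}$ and $\wh S_{ab}=\avg Z_{aj}Z_{bj}^T$.
\item For each cyclic shift $(a,b,c)$ of $(1,2,3)$, put $Z'_{aj}=\wh S_{cb}\wh S_{ab}^{-1}Z_{aj}$ and $Z'_{bj}=\wh S_{ca}\wh S_{ba}^{-1}Z_{bj}$, and form
\[
\wh M_2=\sym\avg Z'_{aj}\otimes Z'_{bj},\qquad
\wh M_3=\sym\avg Z'_{aj}\otimes Z'_{bj}\otimes Z_{cj}.
\]
Choose $Q$ with $Q^T\wh M_2Q=I$. Apply $Q^T$ to each factor of $\wh M_3$, and run the robust tensor power method on the resulting tensor $\wh M_3(Q,Q,Q)$. Each of its $k$ output pairs $(\wh\lambda,\wh\theta)$ gives a candidate vector $\wh\lambda Q^{-T}\wh\theta$ with weight $\wh\lambda^{-2}$. A candidate whose largest coordinate is the $l$-th becomes column $l$ of $\wh C^\diamond_c$, and its weight becomes entry $l$ of a diagonal matrix $\wh W$.
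\item Average the three copies of $\wh W$. For each worker $i$, pick a group $G_a$ that does not contain $i$, and return
\begin{equation}\label{eq:Chat}
\wh C_i=\mathrm{normalize}\Big\{\Big(\avg z_{ij}Z_{aj}^T\Big)\big(\wh W(\wh C^\diamond_a)^T\big)^{-1}\Big\},
\end{equation}
where normalization divides each column by its sum.
\end{enumerate}

The robust tensor power method~\cite{AGHKT} has $k$ rounds. It keeps a residual tensor $R$, which initially equals the input. A \emph{power step} is the map $\theta\mapsto R(I,\theta,\theta)/\|R(I,\theta,\theta)\|$. In each round, the method draws $L$ independent uniform unit vectors and applies $N$ power steps to each. It selects the endpoint with the largest value of $R(\theta,\theta,\theta)$ and applies $N$ further steps to obtain $\wh\theta$. It then outputs $\wh\theta$ and $\wh\lambda=R(\wh\theta,\wh\theta,\wh\theta)$, and subtracts $\wh\lambda\wh\theta^{\otimes3}$ from $R$.

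Two details are implicit in~\cite{ZCZJ}. The first is symmetrization: the equation $Q^T\wh M_2Q=I$ requires a symmetric matrix. (Our proof is unchanged if $\wh M_3$ is not symmetrized.) The second is the choice of $L$ and $N$. For failure probability $\delta$, we allow any values with
\begin{equation}\label{eq:LN}
L\ge3k\log(6k/\delta),\qquad N\ge\log_2(k^2\log n).
\end{equation}
Ties and undefined operations may be resolved arbitrarily.

\subsection{Stage 2: EM Iterations}

For an array $\nu=(\nu_{ilc})$, let $P_{jl}(\nu)=\prod_{i:z_{ij}\ne0}\langle\nu_{il},z_{ij}\rangle$ be the likelihood of class $l$ for item $j$. One round of EM maps the current estimate $\nu$ to the next estimate $\wh\mu$ by
\begin{equation}\label{eq:EM}
\wh q_{jl}=\frac{P_{jl}(\nu)}{\sum_{l'}P_{jl'}(\nu)}\quad\text{(E-step)},\qquad\qquad
\wh\mu_{il}=\frac{\sum_{j:z_{ij}\ne0}\wh q_{jl}\,z_{ij}}{\sum_{j:z_{ij}\ne0}\wh q_{jl}}\quad\text{(M-step)}.
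\end{equation}
In the first round, $\nu_{il}$ is column $l$ of $\wh C_i$. The predicted labels are $\wh y_j=\arg\max_l\wh q_{jl}$.

\section{Convergence Analysis}
\label{sec:convergence}

Let $C_g^\diamond$ be the matrix with columns $\mu^\diamond_{gl}=\E[Z_{gj}\mid y_j=l]$, and let $S_{ab}=C_a^\diamond W(C_b^\diamond)^T$. As in~\cite{ZCZJ}, we assume that the smallest singular value of $S_{ab}$ is at least $\sigma_L>0$ for all $a,b\in\{1,2,3\}$, and that the following quantities are positive:
\begin{gather*}
\wmin=\min_lw_l,\qquad \pimin=\min_i\pi_i,\qquad
\kappa=\min_g\min_{c\ne l}\,(\mu^\diamond_{gll}-\mu^\diamond_{glc}),\\
\Dbar=\min_{l\ne l'}\frac1m\sum_{i=1}^m\pi_i\,\KL(\mu_{il},\mu_{il'}).
\end{gather*}
Here $\KL$ is the Kullback--Leibler divergence. Fix $\delta\in(0,1)$. A condition $n=\Omega(x)$ means that $n/x$ exceeds a sufficiently large universal constant. The three theorems below are those of~\cite{ZCZJ}, numbered as in its arXiv version. The first concerns Stage~1 and is proved in Appendix~\ref{app:one}.

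\begin{theorem}\label{thm:one}
Let $0<\epsilon\le\min\big\{\frac{36\kappa k}{\pimin\wmin\sigma_L},2\big\}$, and suppose that
\begin{equation}\label{eq:n-one}
n=\Omega\Big(\frac{k^5\log((k+m)/\delta)}{\epsilon^2\pimin^2\wmin^2\sigma_L^{13}}\Big).
\end{equation}
With probability at least $1-\delta$, the output of Stage~1 satisfies $\|\wh C_i-C_i\|_\infty\le\epsilon$ for every worker $i$.
\end{theorem}

The second concerns Stage~2 and is proved in Appendix~\ref{app:two}. The starting point may depend on the data.

\begin{theorem}\label{thm:two}
Suppose that every $\mu_{ilc}$ is at least $\rho>0$. Let $\alpha=\min\{\rho/2,\rho\Dbar/16\}$, and suppose that
\begin{equation}\label{eq:mn-two}
m=\Omega\Big(\frac{\log(1/\rho)\log(kn/\delta)+\log(mn)}{\Dbar}\Big),\qquad
n=\Omega\Big(\frac{\log(mk/\delta)}{\pimin\wmin\alpha^2}\Big).
\end{equation}
With probability at least $1-\delta$, the following hold after every round of EM, for every starting point with $\max_i\|\wh C_i-C_i\|_\infty\le\alpha$:
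\begin{enumerate}[(a)]
\item $\wh y_j=y_j$ for every item $j$;
\item $\|\wh\mu_{il}-\mu_{il}\|^2\le\dfrac{48\log(2mk/\delta)}{\pi_iw_ln}$ for every worker $i$ and class $l$.
\end{enumerate}
\end{theorem}

To combine the theorems, take $\epsilon=\min\{\alpha,36\kappa k/(\pimin\wmin\sigma_L)\}$. Under~\eqref{eq:n-one} and~\eqref{eq:mn-two}, the two-stage algorithm then satisfies (a) and (b) with probability at least $1-2\delta$. In the case $\epsilon=\alpha$, which is the one displayed in~\cite{ZCZJ}, the requirements are, up to logarithmic factors,
\[
m=\widetilde\Omega\big(1/\Dbar\big),\qquad
n=\widetilde\Omega\Big(\frac{k^5}{\pimin^2\wmin^2\sigma_L^{13}\min\{\rho^2,(\rho\Dbar)^2\}}\Big).
\]

Our proofs give somewhat more. The term $\log(mn)$ in~\eqref{eq:mn-two} is never used. Also, the conclusion of Theorem~\ref{thm:one} holds for every $\epsilon\in(0,2]$ as soon as
\begin{equation}\label{eq:better}
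n=\Omega\bigg(\frac{\log(m/\delta)}{\sigma_L^3}\,
\max\Big\{\frac{k^{12}}{\wmin^4},\ \frac1{\kappa^2\wmin^2},\ \frac{k^2}{\epsilon^2\pimin^2\wmin^2}\Big\}\bigg).
\end{equation}
This condition follows from the hypotheses of Theorem~\ref{thm:one}. In the term that depends on $\epsilon$, it replaces $k^5\sigma_L^{-13}$ by $k^2\sigma_L^{-3}$.

The last theorem shows that the number of workers and the rate in (b) are optimal up to logarithmic factors. Appendix~\ref{app:three} records its proof for completeness. It is the two-point argument already used in~\cite{ZCZJ}.

\begin{theorem}\label{thm:three}
The following bounds hold, with infima taken over all estimators.
\begin{enumerate}[(a)]
\item Fix $\mu$, $\pi$ and $n$. If $m\le1/(4\Dbar)$, then
$\inf_{\wh y}\sup_{v\in[k]^n}\E\big[\sum_j\ind(\wh y_j\ne y_j)\mid y=v\big]\ge n/4$.
\item Fix $w$, $\pi$, $m$, $n$ and a pair $(i,l)$. Then
$\inf_{\wh\mu}\sup_\mu\E\|\wh\mu_{il}-\mu_{il}\|^2\ge\frac1{128}\min\{1,1/(\pi_iw_ln)\}$.
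\end{enumerate}
\end{theorem}

\section{Conclusions}
\label{sec:conclusion}

The guarantee of~\cite{ZCZJ} follows from a change of coordinates, two quadratic recursions for the power method, and one invariant box for EM. The conditioning of the group confusion matrices enters only through a bound on the length of the transformed labels. The change of coordinates uses little about crowdsourcing, so it may also shorten the analysis of spectral estimators for other three-view models.

\appendix

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

We reduce Stage~1 to the decomposition of a nearly diagonal tensor. That problem is handled by the following lemma, which is proved in Section~\ref{app:power}.

\begin{lemma}\label{lem:power}
Let $T=\sum_{l=1}^k\lambda_le_l^{\otimes3}$ with $1\le\lambda_l\le\Lambda$. Suppose that $\|\wh T-T\|\le\xi$, where $0<\xi\le10^{-7}k^{-6}\Lambda^{-3}$, and that $2^N\ge k^2\log(1/\xi)$. With probability at least $1-ke^{-L/(3k)}$, the outputs of the robust tensor power method on $\wh T$ can be indexed as $(\wh\lambda_l,v_l)_{l\in[k]}$ so that
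\begin{equation}\label{eq:accurate}
|\wh\lambda_l-\lambda_l|\le4\xi\qquad\text{and}\qquad\|v_l-e_l\|\le4\xi .
\end{equation}
\end{lemma}

Below, $O(x)$ denotes an object whose norm is at most a universal constant times $x$. For small $\tau$, the form $I+O(\tau)$ is preserved by products, inverses, symmetrization, and square roots of symmetric matrices.

\paragraph{Change of coordinates.}
Define
\[
A_g=C_g^\diamond W^{1/2},\qquad X_{gj}=A_g^{-1}Z_{gj},\qquad\lambda_l=w_l^{-1/2},\qquad\Lambda=\wmin^{-1/2}.
\]
We have $\|A_g\|^2\le\sum_lw_l\|\mu^\diamond_{gl}\|^2\le1$, and likewise $\|C_iW^{1/2}\|\le1$. Since $A_gA_g^T=S_{gg}$ and $\|Z_{gj}\|\le1$,
\[
\|X_{gj}\|\le\sigma_L^{-1/2},\qquad\text{while}\qquad\E[X_{gj}\mid y_j=l]=\lambda_le_l .
\]
Comparing these two facts gives $\sigma_L\le\wmin\le1/k$. For distinct $a,b,c$ and $i\notin G_a$, consider
\[
K_{ab}=\avg X_{aj}X_{bj}^T,\qquad K_{abc}=\avg X_{aj}\otimes X_{bj}\otimes X_{cj},\qquad B_{ia}=\avg z_{ij}X_{aj}^T .
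\]
By conditional independence, their means are $I$, $T=\sum_l\lambda_le_l^{\otimes3}$ and $\pi_iC_iW^{1/2}$, respectively. Up to permutations of indices there are $2m+4$ such averages, and every summand has Frobenius norm at most $\sigma_L^{-3/2}$. By Lemma~\ref{lem:mean} in Appendix~\ref{app:basic}, with probability at least $1-\delta/2$ all of them are within
\[
\tau=2\sigma_L^{-3/2}\sqrt{\log(8(m+2)/\delta)/n}
\]
of their means in Frobenius norm, hence in operator norm. Fix data for which this holds.

Condition~\eqref{eq:n-one} makes $\tau$ at most a small constant times $\epsilon\pimin\wmin\sigma_L^5k^{-5/2}$. The two upper bounds on $\epsilon$, together with $\sigma_L\le\wmin\le1/k$, therefore give
\begin{equation}\label{eq:tau}
\tau\le c_0\min\big\{\wmin^2/k^6,\ \ \kappa\wmin,\ \ \epsilon\pimin\wmin/k\big\},
\end{equation}
where the universal constant $c_0$ can be taken as small as we wish. From here on we use only $\epsilon\le2$ and~\eqref{eq:tau}, which is a restatement of~\eqref{eq:better}.

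\paragraph{The group matrices.}
Substituting $\wh S_{ab}=A_aK_{ab}A_b^T$ in step~(2) cancels $A_a$ and $A_b$:
\[
Z'_{aj}=A_cF_aX_{aj},\qquad Z'_{bj}=A_cF_bX_{bj},\qquad\wh M_2=A_cHA_c^T .
\]
Here $F_a=K_{cb}K_{ab}^{-1}$, $F_b=K_{ca}K_{ba}^{-1}$ and $H=\sym(F_aK_{ab}F_b^T)$ are all $I+O(\tau)$. In particular, $\wh M_2$ is positive definite. The equation $Q^T\wh M_2Q=I$ says exactly that $U=Q^TA_cH^{1/2}$ is orthogonal. Since $Q^TA_c=UH^{-1/2}$, the tensor $\wh M_3(Q,Q,Q)$ is obtained by applying $U$ to each factor of
\[
\wh T=\sym\avg(H^{-1/2}F_aX_{aj})\otimes(H^{-1/2}F_bX_{bj})\otimes(H^{-1/2}X_{cj}).
\]
Before symmetrization, this is $K_{abc}=T+O(\tau)$ with a matrix $I+O(\tau)$ applied to each factor. Cauchy--Schwarz gives $\|T\|\le\Lambda$, so $\|\wh T-T\|\le\xi:=c_1\Lambda\tau$ for a universal constant $c_1\ge1$.

Power steps, selection and deflation commute with $U$, and the law of the starting vectors is invariant under $U$. The outputs are therefore $(\wh\lambda_l,Uv_l)$, where $(\wh\lambda_l,v_l)$ are the outputs of a run on $\wh T$. Lemma~\ref{lem:power} applies, by the first bound in~\eqref{eq:tau}, by~\eqref{eq:LN}, and because $\xi\ge n^{-1/2}$. With probability at least $1-\delta/2$, it gives~\eqref{eq:accurate} in all three runs. In particular, every $\wh\lambda_l$ is positive.

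Put $V_c=H^{1/2}[v_1\ \cdots\ v_k]$, so that $V_ce_l=e_l+O(\Lambda\tau)$. The candidates in step~(2) are
\[
\wh\lambda_lQ^{-T}Uv_l=\wh\lambda_lA_cV_ce_l=\wh\lambda_l\sqrt{w_l}\,\big(\mu^\diamond_{cl}+O(\tau/\wmin)\big).
\]
By the second bound in~\eqref{eq:tau}, the error term is smaller than $\kappa/2$. So coordinate $l$ is the unique largest coordinate of candidate $l$, and $\wh C_c^\diamond=A_cV_c\diag(\wh\lambda_1,\dots,\wh\lambda_k)$.

\paragraph{The individual matrices.}
In~\eqref{eq:Chat}, the first factor is $B_{ia}A_a^T$, so $A_a$ cancels again. What remains inside the braces is $B_{ia}V_a^{-T}$ multiplied on the right by a positive diagonal matrix, which normalization removes. Since $V_a=I+O(\sqrt k\Lambda\tau)$ and $\sqrt k\Lambda\tau\le c_0$,
\[
B_{ia}V_a^{-T}=\pi_iC_iW^{1/2}+O(\sqrt k\Lambda\tau).
\]
Column $l$ of this matrix is $\pi_i\sqrt{w_l}\,(\mu_{il}+d)$, where $\|d\|_1=O(k\tau/(\pimin\wmin))$. The third bound in~\eqref{eq:tau} gives $\|d\|_1\le\epsilon/4\le1/2$. After normalization, each entry of the column is within $2\|d\|_1/(1-\|d\|_1)\le\epsilon$ of the corresponding entry of $\mu_{il}$. \qed

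\subsection{Proof of Lemma~\ref{lem:power}}
\label{app:power}

We use two elementary facts. First, $\big\|x/\|x\|-e_l\big\|\le2\|x-e_l\|$ for $x\ne0$. Second, for nonnegative numbers with $a\ge1$ and $ab\le1$, induction on $t$ shows that
\begin{equation}\label{eq:square}
x_{t+1}\le\max\{b,ax_t^2\}\ \text{ for all }t\qquad\Longrightarrow\qquad x_t\le\max\{b,(ax_0)^{2^t}/a\}.
\end{equation}

Suppose that the earlier rounds have produced pairs satisfying~\eqref{eq:accurate} for the indices in a set $J\subsetneq[k]$. It suffices to show that the next round produces such a pair for a new index, except with probability $e^{-L/(3k)}$. The residual is $R=\wh T-\sum_{l\in J}\wh\lambda_lv_l^{\otimes3}$. Let $T'=\sum_{l\notin J}\lambda_le_l^{\otimes3}$, and relabel so that $1\notin J$ and $\lambda_1=\max_{l\notin J}\lambda_l=\|T'\|$. Since $\|v_l^{\otimes3}-e_l^{\otimes3}\|\le3\|v_l-e_l\|$,
\[
\|R-T'\|\le\xi+|J|(4\xi+12\Lambda\xi)\le\eta:=16k\Lambda\xi .
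\]
The assumption on $\xi$ gives $100k^3\eta\le(64k\Lambda)^{-2}$.

\paragraph{One restart approaches $e_1$.}
Let $s(\theta)=\max_{l\ne1}|\theta_l|/|\theta_1|$. Generate a starting vector by normalizing a standard Gaussian vector $g$. By symmetry, $\Prob[s(g)\le1]=1/k$. The Gaussian density decreases away from zero, so $\Prob[|g_l|\le\beta x]\ge\beta\,\Prob[|g_l|\le x]$ for $\beta\in[0,1]$. Conditioning on $g_1$, we obtain
\[
\Prob[s(g)\le1-1/k]\ge(1-1/k)^{k-1}/k\ge1/(3k).
\]
Thus, except with probability $e^{-L/(3k)}$, some restart begins with $s\le1-1/k$. We follow that restart.

If $\theta$ is a unit vector with $s=s(\theta)\le1-1/k$, then $\lambda_1\theta_1^2\ge1/k$. The vector $R(I,\theta,\theta)/(\lambda_1\theta_1^2)$ therefore has first coordinate at least $1-k\eta$, and its other coordinates are at most $s^2+k\eta$ in absolute value. So the next iterate $\theta'$ has $\theta'_1>0$ and
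\[
s(\theta')\le\frac{s^2+k\eta}{1-k\eta}\le s^2+4k\eta\le\max\{8k^2\eta,\ (1+1/k)s^2\}\le1-1/k .
\]
Since $(1-k^{-2})^{2^N}\le\xi$, the recursion~\eqref{eq:square} shows that the endpoint $\theta$ has $s(\theta)\le8k^2\eta$. Hence $\|\theta-e_1\|\le2\|\theta/\theta_1-e_1\|\le16k^3\eta$, and
\[
T'(\theta,\theta,\theta)\ge\lambda_1(1-3\|\theta-e_1\|)\ge\lambda_1(1-48k^3\eta).
\]

\paragraph{The selected endpoint is near a new basis vector.}
The selected endpoint $\phi$ satisfies $R(\phi,\phi,\phi)\ge R(\theta,\theta,\theta)$. Replacing $R$ by $T'$ on both sides costs at most $2\eta$, so
\[
0<\lambda_1(1-50k^3\eta)\le T'(\phi,\phi,\phi)=\sum_{l\notin J}\lambda_l\phi_l^3\le\lambda_1\max_{l\notin J}\phi_l .
\]
The last step uses $\sum_l\phi_l^2=1$ and the positivity of the sum. For some $h\notin J$ we thus have $\|\phi-e_h\|^2=2(1-\phi_h)\le100k^3\eta$, which gives $\|\phi-e_h\|\le1/(64k\Lambda)$.

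\paragraph{The last $N$ steps restore the accuracy $4\xi$.}
For a unit vector $\theta$, let $r=\max\{4\xi,\|\theta-e_h\|\}$. Then $\sum_{l\ne h}\theta_l^2\le r^2$. For $l\in J$ we have $|\langle v_l,\theta\rangle|\le2r$ and $|\wh\lambda_l|\le2\Lambda$. Consequently, the vector
\[
R(I,\theta,\theta)-\lambda_he_h=(\wh T-T)(I,\theta,\theta)+\sum_{l\ne h}\theta_l^2(\lambda_le_l-\lambda_he_h)-\sum_{l\in J}\wh\lambda_l\langle v_l,\theta\rangle^2v_l
\]
has norm at most $\xi+8k\Lambda r^2$. Since $\lambda_h\ge1$, the next iterate is within $2\xi+16k\Lambda r^2\le\max\{4\xi,32k\Lambda r^2\}$ of $e_h$. We start from $r\le1/(64k\Lambda)$, so~\eqref{eq:square} shows that the output vector $v_h$ satisfies $\|v_h-e_h\|\le\max\{4\xi,2^{-2^N}\}=4\xi$.

Finally, put $\theta=v_h$ and $r=4\xi$ in the last display, and take the inner product with $\theta$. Since $1-\theta_h\le r^2/2$, we obtain $|\wh\lambda_h-\lambda_h|\le\xi+9k\Lambda r^2\le4\xi$. \qed

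\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

Let $\mathcal B=\{\nu:\|\nu-\mu\|_\infty\le\alpha\}$. We show that one round of EM sends all of $\mathcal B$ to almost the same point, which lies well inside $\mathcal B$. Put
\[
t=\frac1{2+2\log(1/\rho)},\qquad r_{il}=\sqrt{\frac{12\log(2mk/\delta)}{\pi_iw_ln}} .
\]
Since $\rho\le1/2$, condition~\eqref{eq:mn-two} gives $tm\Dbar/4\ge\log(6k^2n^3/\delta)$ and $2r_{il}\le\alpha$. These are the only consequences of~\eqref{eq:mn-two} that we need.

\paragraph{The E-step.}
For $x\ge\log\rho$ we have $|e^{tx}-1|\le\frac12|e^x-1|$. For $x\ge0$ this follows from convexity, and for $x<0$ from
$1-e^{tx}\le t|x|\le\frac{|x|}{2(1+|x|)}\le\frac12(1-e^x)$.
Both $e^{tx}-1$ and $e^x-1$ have the sign of $x$, so integrating from $0$ to $x$ yields
\begin{equation}\label{eq:scalar}
e^{tx}\le1+\tfrac t2\,(x+e^x-1)\qquad\text{for }x\ge\log\rho .
\end{equation}

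Condition on $y_j=l$, and let $l'\ne l$. Put $x_i=\log(\mu_{il'c}/\mu_{ilc})$ if $z_{ij}=e_c$, and $x_i=0$ if $z_{ij}=0$. These variables are independent and at least $\log\rho$, with $\E e^{x_i}=1$ and $\E x_i=-\pi_i\KL(\mu_{il},\mu_{il'})$. By~\eqref{eq:scalar},
\[
\E\Big[\Big(\frac{P_{jl'}(\mu)}{P_{jl}(\mu)}\Big)^t\Big]=\prod_i\E e^{tx_i}\le\prod_i\Big(1+\frac t2\,\E x_i\Big)\le e^{-tm\Dbar/2}.
\]
Replacing $\mu$ by any $\nu\in\mathcal B$ multiplies each worker's factor in the likelihood ratio by at most $\frac{1+\alpha/\rho}{1-\alpha/\rho}\le1+4\alpha/\rho\le e^{\Dbar/4}$. Markov's inequality now gives
\[
\Prob\Big[\sup_{\nu\in\mathcal B}\frac{P_{jl'}(\nu)}{P_{jl}(\nu)}>\frac1{3kn^2}\Big]\le(3kn^2)^t\,e^{-tm\Dbar/4}\le\frac{\delta}{2kn}.
\]
This likelihood ratio is an upper bound on $\wh q_{jl'}$. By a union bound over $j$ and $l'$, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:E}
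|\wh q_{jl}-\ind(y_j=l)|\le\frac1{3n^2}\qquad\text{for all $j$, all $l$ and all $\nu\in\mathcal B$.}
\end{equation}

\paragraph{The estimate from the true labels.}
Let $J_{il}=\{j:y_j=l,\ z_{ij}\ne0\}$, and let $\bar\mu_{il}$ be the average of $z_{ij}$ over $j\in J_{il}$. Given $J_{il}$, these are independent unit vectors with mean $\mu_{il}$. The size of $J_{il}$ is binomial with parameters $n$ and $p=\pi_iw_l$. Write $r=r_{il}\le1$. By Lemma~\ref{lem:mean}, the probability that $J_{il}$ is empty or $\|\bar\mu_{il}-\mu_{il}\|>r$ is at most
\[
2\,\E e^{-|J_{il}|r^2/4}=2\big(1-p(1-e^{-r^2/4})\big)^n\le2e^{-npr^2/6}=2\Big(\frac\delta{2mk}\Big)^2\le\frac\delta{2mk}.
\]
So, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:oracle}
J_{il}\ne\emptyset\quad\text{and}\quad\|\bar\mu_{il}-\mu_{il}\|\le r_{il}\qquad\text{for all $i$ and $l$.}
\end{equation}

\paragraph{The M-step.}
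Assume~\eqref{eq:E} and~\eqref{eq:oracle}, and run one round from any $\nu\in\mathcal B$. Part~(a) follows from~\eqref{eq:E}. For part~(b), the update~\eqref{eq:EM} and the definition of $\bar\mu_{il}$ give
\[
\wh\mu_{il}-\bar\mu_{il}=\frac{\sum_{j:z_{ij}\ne0}\big(\wh q_{jl}-\ind(y_j=l)\big)(z_{ij}-\bar\mu_{il})}{\sum_{j:z_{ij}\ne0}\wh q_{jl}} .
\]
The numerator has norm at most $2/(3n)$. The denominator is at least $2/3$, because $J_{il}$ is not empty. Hence $\|\wh\mu_{il}-\mu_{il}\|\le r_{il}+1/n\le2r_{il}$, which is part~(b). Since $2r_{il}\le\alpha$, the new estimate lies in $\mathcal B$, and the same conclusions hold in every later round. \qed

\section{Proof of Theorem~\ref{thm:three}}
\label{app:three}

Pinsker's inequality bounds total variation distance by $\sqrt{\KL/2}$. So if two laws have divergence at most $1/4$, every test between them has average error probability at least $1/4$; see~\cite[Chapter~2]{Tsy09}.

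For part~(a), let $(l,l')$ attain the minimum defining $\Dbar$, and draw $y$ uniformly from $\{l,l'\}^n$. The laws of the data given $y_j=l$ and given $y_j=l'$ differ only in the responses to item $j$, and their divergence is $m\Dbar\le1/4$. Thus $\Prob[\wh y_j\ne y_j]\ge1/4$ for each $j$. Summing over $j$ proves the claim.

For part~(b), let $s^2=\frac1{16}\min\{1,1/(\pi_iw_ln)\}$. Take two arrays that differ only in $\mu_{il}$, which equals $u=(\frac12+s,\frac12-s,0,\dots,0)$ in one and $u'=(\frac12,\frac12,0,\dots,0)$ in the other. Even if $y$ is revealed, the divergence between the two laws is $n\pi_iw_l\KL(u,u')\le4n\pi_iw_ls^2\le1/4$. Consider the test that chooses whichever of $u,u'$ is nearer to $\wh\mu_{il}$. When it errs, $\|\wh\mu_{il}-\mu_{il}\|^2\ge s^2/2$. The average risk over the two arrays is therefore at least $s^2/8$. \qed

\section{A Basic Lemma}
\label{app:basic}

Both upper bounds use the following standard estimate; compare~\cite[Lemma~D.1]{AFHKL}.

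\begin{lemma}\label{lem:mean}
Let $Y_1,\dots,Y_n$ be i.i.d.\ vectors in a Euclidean space, with $\|Y_j\|\le1$. For every $r>0$,
\[
\Prob\Big[\Big\|\avg Y_j-\E Y_1\Big\|>r\Big]\le2e^{-nr^2/4}.
\]
\end{lemma}

\begin{proof}
The bounded differences inequality~\cite{McD89} states that $\Prob[f\ge\E f+s]\le\exp(-2s^2/(nc^2))$ for $s\ge0$, whenever $f$ is a function of $n$ independent variables that changes by at most $c$ when one variable changes. Let $f$ be the norm in the statement. Then $c=2/n$ and $\E f\le(\E f^2)^{1/2}\le n^{-1/2}$. Put $x=r\sqrt n$. If $x\le1$, the claimed bound exceeds one. Otherwise, the probability is at most $e^{-(x-1)^2/2}\le e^{1/2-x^2/4}\le2e^{-x^2/4}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFHKL}
A.~Anandkumar, D.~P. Foster, D.~Hsu, S.~M. Kakade, and Y.-K. Liu.
A spectral algorithm for latent Dirichlet allocation.
In \emph{NIPS}, 2012. arXiv:1204.6703.

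\bibitem{AGHKT}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky.
Tensor decompositions for learning latent variable models.
\emph{Journal of Machine Learning Research}, 15:2773--2832, 2014.

\bibitem{CL96}
J.-F. Cardoso and B.~H. Laheld.
Equivariant adaptive source separation.
\emph{IEEE Transactions on Signal Processing}, 44(12):3017--3030, 1996.

\bibitem{CL13}
A.~T. Chaganty and P.~Liang.
Spectral experts for estimating mixtures of linear regressions.
In \emph{ICML}, 2013. arXiv:1306.3729.

\bibitem{DS79}
A.~P. Dawid and A.~M. Skene.
Maximum likelihood estimation of observer error-rates using the EM algorithm.
\emph{Journal of the Royal Statistical Society, Series C}, 28(1):20--28, 1979.

\bibitem{GLZ16}
C.~Gao, Y.~Lu, and D.~Zhou.
Exact exponent in optimal rates for crowdsourcing.
In \emph{ICML}, 2016. arXiv:1605.07696.

\bibitem{HK13}
D.~Hsu and S.~M. Kakade.
Learning mixtures of spherical Gaussians: moment methods and spectral decompositions.
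In \emph{ITCS}, 2013.

\bibitem{IFKH19}
S.~Ibrahim, X.~Fu, N.~Kargas, and K.~Huang.
Crowdsourcing via pairwise co-occurrences: identifiability and algorithms.
In \emph{NeurIPS}, 2019. arXiv:1909.12325.

\bibitem{LZ16}
Y.~Lu and H.~H. Zhou.
Statistical and computational guarantees of Lloyd's algorithm and its variants.
arXiv:1612.02099, 2016.

\bibitem{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{MHG15}
C.~Mu, D.~Hsu, and D.~Goldfarb.
Successive rank-one approximations for nearly orthogonally decomposable symmetric tensors.
\emph{SIAM Journal on Matrix Analysis and Applications}, 36(4), 2015. arXiv:1705.10404.

\bibitem{Tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}.
Springer, 2009.

\bibitem{WA16}
Y.~Wang and A.~Anandkumar.
Online and differentially-private tensor decomposition.
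In \emph{NIPS}, 2016. arXiv:1606.06237.

\bibitem{ZCZJ}
Y.~Zhang, X.~Chen, D.~Zhou, and M.~I. Jordan.
Spectral methods meet EM: a provably optimal algorithm for crowdsourcing.
arXiv:1406.3824, 2014. Journal version: \emph{Journal of Machine Learning Research}, 17(102):1--44, 2016.

\end{thebibliography}

\end{document}
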